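# Differentially private estimation of integrated squared density derivatives and of the optimal kernel bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the minimax rate for estimating the integrated squared $r$th derivative of a density on $[0,1]^d$ under central $(\varepsilon,\delta)$-differential privacy, for $1/n\le\varepsilon\le1$ and $\delta\le\varepsilon$. The density lies in a sufficiently large ball of the Besov space $B^s_{p,\infty}$, with $2\le p\le\infty$ and $s>\max(r,d/p)$. The upper and lower bounds agree up to constants, except for at most two values of $s$ where they may differ by a logarithm. For $s>2r+d/4$ and $s\ne2r+d/p$, we give a necessary and sufficient condition on $\varepsilon$ for efficient estimation. Over Hölder classes it is $\varepsilon\sqrt n\to\infty$, as for a sample mean. For $d=1$ and $s>9/4$, the results for $r=2$ carry over to the selection of the optimal bandwidth of a kernel density estimator.

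KEYWORDS: Bandwidth selection, differential privacy, direct plug-in method, Fourier series, minimax rate, quadratic functional.

AMS 2020 SUBJECT CLASSIFICATIONS: 62G07, 62G20, 62C20, 68P27.

# 1 Introduction

Consider a sample $X_1,\dots,X_n$ from a density $f$ supported in $[0,1]$, and the kernel estimator $f_n(x)=(nh)^{-1}\sum_iK((x-X_i)/h)$. Write $\theta_r=\int(f^{(r)})^2$. For smooth $f$, the bandwidth $h_0$ that minimises the mean integrated square error (MISE) of $f_n$ is close to $H_n(\theta_2,\theta_3)$, where

$$H_n(x,y)=c_{1,K}\,x^{-1/5}n^{-1/5}+c_{2,K}\,x^{-8/5}y\,n^{-3/5}.\tag{1}$$

Here $c_{1,K}=R(K)^{1/5}\mu_2^{-2/5}$, $c_{2,K}=R(K)^{3/5}\mu_2^{-11/5}\mu_4/20$, $R(K)=\int K^2$ and $\mu_j=\int u^jK(u)du$ (Hall et al. 1991).

Tenreiro (2011) inserted in (1) the Fourier series estimators of Laurent (1997), with a data-dependent number $m$ of terms. For densities of Hölder smoothness $s>9/2$, his selector attains the best possible asymptotic variance of Fan and Marron (1992). For $4<s<9/2$ he obtained the relative rate $n^{-2(s-2)/(2s+1)}$. The threshold $9/2$, which exceeds the threshold $17/4$ of Bickel and Ritov (1988), comes from a term of order $m^{2r+1}/n$ that controls the effect of changing $m$.

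The effect of changing one observation is also of order $m^{2r+1}/n$. This is the quantity that matters when the bandwidth must be published without disclosing individual records. A randomised statistic $T$ is *$(\varepsilon,\delta)$-private* if

$$\mathrm P(T(x)\in E)\le e^\varepsilon\,\mathrm P(T(x')\in E)+\delta$$

for all measurable $E$ and all samples $x,x'$ that differ in one entry. When $\delta=0$ we call it $\varepsilon$-private (Dwork et al. 2006).

Adding Laplace noise to the Fourier series estimator and optimising $m$ gives an error bound of order $n^{-1/2}+(n\varepsilon)^{-2(s-r)/(2s+1)}$. For fixed $\varepsilon$ and $r=2$, this reproduces the rate and the threshold $9/2$ above. For $\varepsilon=n^{-1/2}\log n$, it is not of order $n^{-1/2}$ for any $s$.

We determine how much of this loss is unavoidable. Over Hölder classes with $s>17/4$, an efficient private bandwidth selector exists if and only if $\varepsilon\sqrt n\to\infty$. This follows from a minimax theory for $\theta_r$ in any dimension, over classes whose smoothness is measured in $L_p$ with $2\le p\le\infty$ and $s>\max(r,d/p)$. Without privacy the rate does not depend on $p$. With privacy it does.

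The non-private theory is due to Bickel and Ritov (1988), Birgé and Massart (1995) and Laurent (1997). Hall and Marron (1991) gave lower bounds for estimating $h_0$. Estimation of $f$ itself under central privacy was studied by Wasserman and Zhou (2010), Barber and Duchi (2014) and Lalanne et al. (2023). Smith (2011) constructed efficient private versions of regular estimators whose bias is of order $1/n$. In the local model, where each observation is randomised separately, Butucea et al. (2023) found the rates for $\theta_0$, and Kroll (2019) and Schluttenhofer and Johannes (2022) studied bandwidth choice.

The closest results in the central model concern testing and $U$-statistics. Acharya et al. (2018) found the sample complexity of private identity testing for discrete laws. The last two terms of our rate (4) correspond to two of their regimes, and our lower bounds use their principle that a private test cannot separate samples that are close in Hamming distance. The quantity $n^{3/2}\varepsilon$ also appears in the work of Narayanan (2022) and Cai et al. (2024) on Gaussian testing, and of Chaudhuri et al. (2024) on degenerate $U$-statistics. Those papers reduce sensitivity by Lipschitz extension or reweighting. We know of no earlier minimax rates or efficiency thresholds for $\theta_r$ or $h_0$ in the central model.

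The main new tool is a leave-one-out clipping of an average. It is bounded and Lipschitz, and its expectation is the true mean multiplied by a number in $[0,1]$. Clipping therefore creates no bias where there is no signal, and this is what keeps logarithmic factors out of the rate.

Section 2 defines the estimator and states the main theorem. Section 3 gives a version that needs no knowledge of the smoothness, and Section 4 treats bandwidth selection. All proofs are in Section 5. We do not study finite sample performance.

# 2 Private Fourier series estimators

Fix integers $d\ge1$ and $r\ge0$, and numbers $2\le p\le\infty$ and $s>\max(r,d/p)$. Put

$$\|f\|_{s,p}=\|f\|_p+\sup_{y\ne0}|y|^{-s}\|D_y^{\lfloor s\rfloor+1}f\|_p,\qquad D_yf=f(\cdot+y)-f .$$

This is a norm of $B^s_{p,\infty}$. Let $\mathcal F$ be the set of densities on $\mathbb R^d$ that vanish outside $[0,1]^d$ and satisfy $\|f\|_{s,p}\le L$. The case $p=\infty$ is the Hölder–Zygmund class, and the case $p=2$ contains a Sobolev ball of order $s$.

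Fix a $C^\infty$ density $f_0$, supported in $[0,1]^d$ and equal to one on $Q=[1/4,3/4]^d$. We assume throughout that $L>\|f_0\|_{s,p}$. The target is

$$\theta_r(f)=\sum_{i_1,\dots,i_r}\int(\partial_{i_1}\cdots\partial_{i_r}f)^2 .$$

Let $\chi$ be a real, smooth, radial function supported in $\{1/2\le|\xi|\le2\}$, with $\sum_{j\ge0}\chi(2^{-j}\xi)^2=1$ for $|\xi|\ge1$. Define

$$m_j=2^{jd},\qquad A_j(x)=\sum_{\ell\in\mathbb Z^d}|2\pi2^{-j}\ell|^r\chi(2^{-j}\ell)e^{2\pi i\ell\cdot x},\qquad g_j(x)=\mathrm EA_j(x-X_1).$$

Norms and integrals of periodic functions are taken over $[0,1]^d$. By Poisson summation, $\|A_j\|_1\le C_A$ and $\|A_j\|_\infty\le C_Am_j$ for a constant $C_A\ge1$. By Parseval's identity,

$$\theta_r=1_{\{r=0\}}+\sum_{j\ge0}2^{2jr}\|g_j\|_2^2 .$$

Let $w:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. For $u\in[-1,1]^N$, the *clipped sum* is

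$$\Psi(u)=\sum_{i=1}^Nu_i\,w(G_i^2+V_i),\qquad G_i=\sum_{l\ne i}u_l,\quad V_i=\sum_{l\ne i}u_l^2 .$$

Lemma 1 below shows that $\Psi$ and its first partial derivatives are bounded by a constant $C_w$ that does not depend on $N$.

Assume that $n=2N\ge4$, discarding one observation if necessary. Choose $J\ge0$, $t_j>0$ and $\lambda_j\ge2C_A$, and put

$$b_j=t_j+\lambda_j\big(\sqrt{m_j/n}+m_j/n\big),\qquad \tilde g_j(x)=b_j\Psi\left(\Big(\frac{A_j(x-X_i)}{Nb_j}\Big)_{i\le N}\right).$$

The argument of $\Psi$ always lies in $[-1,1]^N$. Define $\tilde g_j'$ in the same way from the second half of the sample, and let $\hat q_j=\int\tilde g_j\tilde g_j'$. Our estimator is

$$\hat\theta_r=1_{\{r=0\}}+\sum_{j=0}^J2^{2jr}\hat q_j+\frac S\varepsilon Z,\qquad S=\frac{2C_w^2C_A}N\sum_{j=0}^J2^{2jr}b_j,\tag{2}$$

where $Z$ is an independent standard Laplace variable.

Put

$$\kappa=\min\left\{1,\ \frac{2(s-r)}s,\ \frac{2(s-r)+d(1-2/p)}{s+d(1-1/p)}\right\}\tag{3}$$

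and

$$\rho_n=n^{-1/2}+n^{-\frac{4(s-r)}{4s+d}}+(n\varepsilon)^{-\kappa}+(n^{3/2}\varepsilon)^{-\frac{4(s-r)}{4s+d}}+(n^2\varepsilon)^{-\frac{2(s-r)}{2s+d}}.\tag{4}$$

We call $s$ *critical* if $s=2r+d/p$ or $s=2r(1-1/p)$. For non-critical $s$, let $\bar\rho_n=\rho_n$. For critical $s$, let $\bar\rho_n$ be $\rho_n$ with its third term multiplied by $1+\log(n\varepsilon)$.

To tune (2), put

$$m^*=\min\big\{n^{\frac{2d}{4s+d}},\ (n^{3/2}\varepsilon)^{\frac{2d}{4s+d}},\ (n^2\varepsilon)^{\frac d{2s+d}},\ (n\varepsilon)^{\frac ds}\big\}.$$

Let $J$ be the largest integer with $m_J\le m^*$, and take

$$\lambda_j=C_1(J-j+1),\qquad t_j=C_2\min\big\{m_j^{-s/d+1/p},\ (n\varepsilon\,m_j^{-sp/d})^{1/(p-1)}\big\}.\tag{5}$$

Here $C_1$ and $C_2$ are large constants depending on $\mathcal F$ and $r$. When $p=\infty$ we take $t_j=C_2m_j^{-s/d}$.

For $s>2r$, the efficient influence function of $\theta_r$ is $\psi_f=2\{(-\Delta)^rf-\theta_r(f)\}$, where $\Delta$ is the Laplacian. We call a sequence $T_n$ *efficient over $\mathcal F$* if

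$$\sqrt n\,(T_n-\theta_r(f))-n^{-1/2}\sum_{i=1}^n\psi_f(X_i)\xrightarrow{p}0\quad\text{uniformly in }f\in\mathcal F .$$

**Theorem 1.** *Let $2\le p\le\infty$, $s>\max(r,d/p)$ and $L>\|f_0\|_{s,p}$. Let $\varepsilon=\varepsilon_n\in[1/n,1]$ and $\delta=\delta_n\in[0,\varepsilon]$.*

*a)* Minimax rate. *There are constants $c,C>0$, independent of $n$, $\varepsilon$ and $\delta$, such that every $(\varepsilon,\delta)$-private estimator $T$ satisfies*

$$\sup_{f\in\mathcal F}\mathrm E(T-\theta_r)^2\ge c\rho_n^2 .$$

*The estimator (2) with tuning (5) is $\varepsilon$-private and satisfies*

$$\sup_{f\in\mathcal F}\mathrm E(\hat\theta_r-\theta_r)^2\le C\bar\rho_n^2 .$$

*b)* Efficiency. *Assume also that $s>2r+d/4$ and $s\ne2r+d/p$. A sequence of $(\varepsilon,\delta)$-private estimators efficient over $\mathcal F$ exists if and only if*

$$\varepsilon\,n^{1-1/(2\kappa)}\to\infty .\tag{6}$$

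*In that case (2) with tuning (5) is efficient.*

*Remark* 1. The first two terms of (4) form the non-private rate. When $s\ge d/4$, the fifth term is at most the larger of the second and the fourth. Consequently, for $p=\infty$ and $s\ge d/4$, the private and non-private rates have the same order if and only if $\varepsilon\sqrt n$ stays bounded away from zero. This includes the critical value $s=2r$, where the logarithm is absorbed by the second term.

*Remark* 2. Take $d=1$, $r=2$, $s=3$, $p=\infty$ and $\varepsilon=n^{-a}$. The minimax rate is $n^{-4/13}$ for $a\le1/2$. It is $n^{-(6-4a)/13}$ for $1/2\le a\le4/7$, and $n^{-2(1-a)/3}$ for $4/7\le a\le1$. Thus there is an intermediate regime in which the rate is a function of neither $n$ nor $n\varepsilon$ alone.

# 3 The automatic choice of the tuning constants

Tuning (5) depends on $\mathcal F$. For efficiency, this dependence can be removed when $s>2r+\max(d/4,d/p)$. Let $J$ be the largest integer with

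$$m_J\le\max\{1,\ n^{d/(4r+d)}(\log n)^{-6}\},$$

and take

$$\lambda_j=2C_A+(\log n)^2,\qquad t_j=(\varepsilon\sqrt n)^{1/2}\,2^{-2jr}(j+1)^{-2}.\tag{7}$$

**Theorem 2.** *Let $\varepsilon\le1$ and $\varepsilon\sqrt n\to\infty$. The estimator (2) with tuning (7) is $\varepsilon$-private and does not depend on $s$, $p$ or $L$. It is efficient over every class $\mathcal F$ with $2\le p\le\infty$ and $s>2r+\max(d/4,d/p)$.*

For these classes $\kappa=1$, so by Theorem 1 b) the condition on $\varepsilon$ cannot be weakened.

# 4 Private plug-in bandwidth selectors

Let $d=1$, and let $K$ be a bounded symmetric density with $\int|u|^5K(u)du<\infty$. In this section $\kappa$, $\rho_n$, $\bar\rho_n$, $\psi_f$ and the tunings are those for $r=2$.

Compute $\hat\theta_2$ and $\hat\theta_3$ with the same $J$, $t_j$ and $\lambda_j$, using constants valid for both values of $r$. Give each estimator independent noise of twice the size in (2). By composition, the selector

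$$\hat h=H_n\big(\max(\hat\theta_2,1),\ \max(\hat\theta_3,0)\big)$$

is $\varepsilon$-private. If $s\le3$, both $\theta_3$ and $\hat\theta_3$ are replaced by zero.

We call a selector $\tilde h$ *efficient over $\mathcal F$* if, uniformly in $f\in\mathcal F$,

$$\sqrt n\Big(\frac{\tilde h}{h_0}-1\Big)+\frac1{5\theta_2\sqrt n}\sum_{i=1}^n\psi_f(X_i)\xrightarrow{p}0 .$$

The scaled relative error is then asymptotically normal with the Fan–Marron variance $4\,\mathrm{Var}(f^{(4)}(X_1))/(25\,\theta_2^2)$.

**Theorem 3.** *Let $d=1$ and $s>9/4$, with $p$, $L$, $\varepsilon$ and $\delta$ as in Theorem 1. Let $h_0$ be any minimiser of the MISE.*

*a)* Minimax rate. *For large $n$, every $(\varepsilon,\delta)$-private selector $\tilde h$ satisfies*

$$\sup_{f\in\mathcal F}\mathrm E(\tilde h/h_0-1)^2\ge c\rho_n^2 .$$

*With tuning (5), $\sup_{f\in\mathcal F}\mathrm E(\hat h/h_0-1)^2\le C\bar\rho_n^2$.*

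*b)* Efficiency. *If $s>17/4$ and $s\ne4+1/p$, an efficient $(\varepsilon,\delta)$-private selector exists if and only if (6) holds. In that case $\hat h$ with tuning (5) is efficient.*

*c)* Automatic selection. *If $\varepsilon\sqrt n\to\infty$, then $\hat h$ with tuning (7) is efficient over every $\mathcal F$ with $s>4+\max(1/4,1/p)$.*

*Remark* 3. Take $p=2$ and $\varepsilon=n^{-1/2}$. The minimax relative error is then $n^{-2(s-2)/(2s+1)}$ for $9/4<s<9/2$, and $n^{-1/2}$ for $s>9/2$. So the rate and the threshold found by Tenreiro (2011) are exact limits for this private problem. For $p=2$ and $17/4<s<9/2$, efficiency is possible if and only if $\varepsilon\,n^{(6s-17)/(8s-16)}\to\infty$.

*Remark* 4. Theorem 3 protects the bandwidth only. Publishing the density estimate requires a separate mechanism. Under the assumptions of part c), efficient tuning adds only $n^{-1/2}\log n$, say, to that mechanism's privacy budget.

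# 5 Proofs

Write $\alpha=s/d$, $\beta=r/d$, $\eta=1/(n\varepsilon)$ and $m=m_J$, so that $2^{2jr}=m_j^{2\beta}$. Put

$$\gamma=\frac{2\alpha-2\beta+1-2/p}{\alpha+1-1/p},\qquad k^*=\eta^{-1/(\alpha+1-1/p)} .$$

Then $\kappa=\min\{1,2-2\beta/\alpha,\gamma\}$ and

$$\rho_n\asymp n^{-1/2}+\eta+\eta^\gamma+(m^*)^{2\beta-2\alpha}.\tag{8}$$

Constants do not depend on $n$, $\varepsilon$, $\delta$ or $f\in\mathcal F$.

We use the Littlewood–Paley characterisation of $B^s_{p,\infty}$ and Nikol'skii's inequality (Triebel 1983). For a suitable $C_2$, they give

$$\|f\|_\infty\le C,\qquad \|g_j\|_2\le\|g_j\|_p\le Cm_j^{-\alpha},\qquad 4\|g_j\|_\infty\le C_2m_j^{-\alpha+1/p}.\tag{9}$$

The class $\mathcal F$ is also bounded in the Sobolev space $H^{s'}$ for every $s'<s$.

We use the Efron–Stein inequality as well (Boucheron et al. 2013). It states that the variance of a function of independent variables is at most half the sum of the expected squared changes caused by resampling each variable.

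## 5.1 The error of the estimator

**Lemma 1.** *There is a constant $C_w$ such that $|\Psi(u)|\le C_w$ and $|\partial_l\Psi(u)|\le C_w$ for all $N$, $l$ and $u\in[-1,1]^N$.*

**Proof:** Let $W$ be a function on $\mathbb R\times[0,\infty)$ that vanishes unless $x^2+y\le2$. Suppose that $W$ and its first partial derivatives are bounded by $\Lambda$. We claim that

$$\Big|\sum_iu_iW(G_i,V_i)\Big|\le9\Lambda .$$

Put $G=\sum_iu_i$ and $V=\sum_iu_i^2$. If every $W(G_i,V_i)$ vanishes, there is nothing to prove. Otherwise $|G|\le3$ and $V\le3$. Comparing each $W(G_i,V_i)$ with $W(G,V)$ then bounds the sum by

$$|G|\Lambda+\Lambda\sum_i|u_i|(|u_i|+u_i^2)\le3\Lambda+2\Lambda V\le9\Lambda .$$

Taking $W(x,y)=w(x^2+y)$ bounds $\Psi$. Next,

$$\partial_l\Psi=w(G_l^2+V_l)+\sum_{i\ne l}u_iW_l(G_i,V_i),\qquad W_l(x,y)=2(x+u_l)\,w'(x^2+y).$$

The claim applies to $W_l$, uniformly in $|u_l|\le1$, and the omitted term $i=l$ is bounded. □

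Put $e_j=0$ if $t_j\ge C_2m_j^{-\alpha+1/p}$, and $e_j=m_j^{-\alpha p}t_j^{2-p}$ otherwise. When $p=\infty$, only the first case will be used.

**Proposition 1.** *The estimator (2) is $\varepsilon$-private. There is $c_0>0$ such that, for $f\in\mathcal F$,*

$$0\le\|g_j\|_2^2-\mathrm E\hat q_j\le C\big(e_j+m_j^{-2\alpha}e^{-c_0\lambda_j}\big),\qquad \mathrm{Var}\,\hat q_j\le C\Big(\frac{m_j^{-2\alpha}}n+\frac{m_j}{n^2}\Big).\tag{10}$$

*Consequently*

$$\big\{\mathrm E(\hat\theta_r-\theta_r)^2\big\}^{1/2}\le C\Big(n^{-1/2}\sum_{j\le J}m_j^{2\beta-\alpha}+R_n\Big),\tag{11}$$

*where*

$$R_n=m^{2\beta-2\alpha}+\frac{m^{2\beta+1/2}}n+\sum_{j\le J}m_j^{2\beta}\big(e_j+m_j^{-2\alpha}e^{-c_0\lambda_j}+\eta b_j\big).$$

**Proof:** *Privacy.* By Lemma 1, $|\tilde g_j|\le C_wb_j$. Replacing $X_i$ by $X_i^*$ changes $\tilde g_j(x)$ by at most

$$C_wN^{-1}\big(|A_j(x-X_i)|+|A_j(x-X_i^*)|\big).\tag{12}$$

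The same holds for $\tilde g_j'$. Changing one observation therefore changes $\hat q_j$ by at most $2C_w^2C_Ab_j/N$, whatever the sample. The sum in (2) changes by at most $S$, and the form of the Laplace density gives $\varepsilon$-privacy.

*Bias.* Fix $x$. The variable $X_i$ is independent of $(G_i,V_i)$, so

$$\mathrm E\tilde g_j(x)=g_j(x)\,\pi_j(x),\qquad \pi_j(x)=\mathrm Ew(G_1^2+V_1)\in[0,1].$$

The two halves of the sample are independent. Hence

$$\|g_j\|_2^2-\mathrm E\hat q_j=\int g_j^2(1-\pi_j^2).$$

Put $\xi_i=A_j(x-X_i)/N$ and $\sigma=\sqrt{m_j/n}+m_j/n$. Since $f$ is bounded and $\|A_j\|_2^2\le C_A^2m_j$, we have $|\xi_i|\le C\sigma$ and $\sum_i\mathrm E\xi_i^2\le C\sigma^2$. Also $b_j\ge\lambda_j\sigma$.

Suppose that $|g_j(x)|\le t_j/4$. Then $|\mathrm EG_1|\le1/4$, and Bernstein's inequality gives $\mathrm P(|G_1|>1/2)\le2e^{-c\lambda_j}$. The variables $\xi_i^2/\sigma^2$ are bounded and have bounded total mean, so $\mathrm E\exp(\sum_i\xi_i^2/\sigma^2)\le C$. This gives $\mathrm P(V_1>3/4)\le Ce^{-3\lambda_j^2/4}$. Thus, for every $x$,

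$$1-\pi_j(x)\le1_{\{|g_j(x)|>t_j/4\}}+Ce^{-c_0\lambda_j}.$$

By (9), the indicator vanishes when $t_j\ge C_2m_j^{-\alpha+1/p}$. Otherwise

$$\int g_j^2\,1_{\{|g_j|>t_j/4\}}\le(4/t_j)^{p-2}\|g_j\|_p^p\le Ce_j .$$

This proves the bias bound.

*Variance.* For $v\in L_2$, the Efron–Stein inequality, (12) and Young's inequality give

$$\mathrm{Var}\int v\,\tilde g_j\le\frac Cn\|f\|_\infty\big\||v|*|A_j|\big\|_2^2\le\frac Cn\|v\|_2^2 .$$

In the same way $\mathrm{Var}\,\tilde g_j(x)\le Cm_j/n$. With $\bar g=g_j\pi_j$,

$$\hat q_j-\mathrm E\hat q_j=\int(\tilde g_j-\bar g)\tilde g_j'+\int\bar g\,(\tilde g_j'-\bar g).$$

Conditioning on the second half of the sample in the first term, we get

$$\mathrm{Var}\,\hat q_j\le\frac Cn\big(\mathrm E\|\tilde g_j'\|_2^2+\|\bar g\|_2^2\big)\le\frac Cn\big(\|g_j\|_2^2+m_j/n\big).$$

This proves (10). The levels $j>J$ contribute at most $Cm^{2\beta-2\alpha}$ to $\theta_r$, so (11) follows from Minkowski's inequality. □

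**Lemma 2.** *Suppose that $s>2r$ and $R_n=o(n^{-1/2})$. Suppose also that, for each fixed $j$, $t_j\ge C_2m_j^{-\alpha+1/p}$ for large $n$. Then $\hat\theta_r$ is efficient over $\mathcal F$.*

**Proof:** All limits are uniform over $\mathcal F$. The hypothesis on $R_n$ forces $J\to\infty$. It also makes the Laplace noise $o_p(n^{-1/2})$.

Fix $J_0$. By (10), the levels $j>J_0$ contribute an error whose $L_2$ norm is at most $Cn^{-1/2}m_{J_0}^{2\beta-\alpha}+o(n^{-1/2})$.

For $j\le J_0$, put $\hat g_j(x)=N^{-1}\sum_{i\le N}A_j(x-X_i)$. Since $A_j$ is a fixed trigonometric polynomial, $\|\hat g_j-g_j\|_\infty=O_p(n^{-1/2})$. Moreover $b_j\ge4\|g_j\|_\infty$, and $b_j$ is bounded away from zero. Therefore $|G_i|\le1/4+o_p(1)$ and $V_i=O(1/n)$, uniformly in $i$ and $x$.

With probability tending to one, all the weights in $\Psi$ thus equal one, and $\tilde g_j=\hat g_j$. The same holds for the second half of the sample. Expanding the product gives

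$$\hat q_j-\|g_j\|_2^2=\frac2n\sum_{i=1}^n\big\{(A_j*g_j)(X_i)-\|g_j\|_2^2\big\}+O_p(1/n).$$

As $J_0\to\infty$, the sum $1_{\{r=0\}}+\sum_{j\le J_0}m_j^{2\beta}A_j*g_j$ converges to $(-\Delta)^rf$ in $L_2$. Since $f$ is bounded, it also converges in $L_2(f)$. Let $n\to\infty$ and then $J_0\to\infty$. □

## 5.2 Densities that private tests cannot separate

Let $T$ be $(\varepsilon,\delta)$-private, let $E$ be a measurable set, and put $F(x)=\mathrm P(T(x)\in E)$. For samples that differ in one entry,

$$|F(x)-F(x')|\le e^\varepsilon-1+\delta\le3\varepsilon .\tag{13}$$

Coupling each observation maximally gives

$$|\mathrm E_fF-\mathrm E_{f'}F|\le\tfrac32\,n\varepsilon\|f-f'\|_1 .\tag{14}$$

Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $\|\varphi\|_\infty=1$. Let $k$ be the $d$th power of an integer. Divide $Q$ into $k$ equal cubes $Q_i$, and let $\varphi_i$ be the copy of $\varphi$ on $Q_i$, still of height one. For $0<a\le1/2$ and $z\in[-1,1]^k$, define the density

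$$f_z=f_0+a\sum_iz_i\varphi_i .$$

If $z$ has at most $v$ non-zero entries, then

$$\|f_z-f_0\|_{s,p}\le Cak^\alpha(v/k)^{1/p},\qquad \theta_r(f_z)-\theta_r(f_0)=\omega_r\,a^2k^{2\beta-1}\sum_iz_i^2,\tag{15}$$

where $\omega_r>0$ depends only on $\varphi$, $r$ and $d$. The inequality holds because a difference of order $\lfloor s\rfloor+1$ and step $y$ has $L_p$ norm at most

$$Ca(v/k)^{1/p}\min\{1,(|y|k^{1/d})^{\lfloor s\rfloor+1}\}.$$

In the identity there is no cross term, because $f_0$ is constant on $Q$ and $\int\varphi_i=0$.

**Lemma 3.** *Let $\bar{\mathrm E}$ denote expectation when $z$ is uniform on $\{-1,1\}^k$ and the sample is drawn from $f_z$. Then*

$$|\bar{\mathrm E}F-\mathrm E_{f_0}F|\le C\min\Big\{\frac{na^2}{\sqrt k},\ \frac{\varepsilon n^{3/2}a^2}{\sqrt k},\ \frac{\varepsilon n^2a^2}k,\ \varepsilon na\Big\}.$$

**Proof:** The fourth bound follows from (14).

The first is the classical one. With $z'$ an independent copy of $z$, the chi-square divergence of the mixture from $f_0^{\otimes n}$ equals

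$$\mathrm E\Big(1+a^2\sum_iz_iz_i'\int\varphi_i^2\Big)^n-1\le\exp\{n^2a^4/(2k)\}-1 .$$

This gives the first bound when $na^2\le\sqrt k$. Otherwise that bound is trivial.

For the other two, put $\Phi(z)=\mathrm E_{f_z}F$. Starting from $z=0$, replace the coordinates by random signs one at a time. By Taylor's formula,

$$|\bar{\mathrm E}F-\mathrm E_{f_0}F|\le\tfrac12\sum_i\sup_z|\partial_i^2\Phi(z)| .$$

Fix $i$. Condition on the indices of the observations that fall in $Q_i$, and on the values of all the others. The law of these conditioning variables does not depend on $z_i$, since $\int\varphi_i=0$.

The $M$ observations in $Q_i$ are conditionally independent, with density proportional to $1+az_i\varphi_i$. The second derivative in $z_i$ of the conditional mean of $F$ is the conditional mean of

$$F\sum_{l\ne l'}Y_lY_{l'},\qquad Y_l=\frac{a\varphi_i(X_l)}{1+az_i\varphi_i(X_l)},$$

where $l$ and $l'$ run over those $M$ observations.

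The $Y_l$ are centred and bounded by $2a$. Hence the double sum is centred and has standard deviation at most $Ca^2\sqrt{M(M-1)}$. By (13) and the Efron–Stein inequality, $F$ has conditional standard deviation at most $3\varepsilon\sqrt M$. The Cauchy–Schwarz inequality now bounds the conditional second derivative by

$$C\varepsilon a^2\sqrt M\sqrt{M(M-1)}\le C'\varepsilon a^2\{M(M-1)\}^{3/4}.$$

We have $\mathrm EM(M-1)\le(n/k)^2$. Since $M(M-1)$ is a non-negative integer, this and Jensen's inequality give

$$\mathrm E\{M(M-1)\}^{3/4}\le\min\{(n/k)^2,\ (n/k)^{3/2}\}.$$

Summing over $i$ completes the proof. □

We use three constructions. Each has a null density $f$ and one or more alternatives $f'$. The *gap* is $\theta_r(f')-\theta_r(f)$, and $c_1$ is a small positive constant.

**(i) A smooth perturbation.** Take $k=1$. Fix $a_0\le1/4$ so small that $f_0+2a_0\varphi_1\in\mathcal F$. Let

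$$f=f_0+a_0\varphi_1,\qquad f'=f+c_1\max(\eta,n^{-1/2})\varphi_1 .$$

The gap is of order $\max(\eta,n^{-1/2})$. Either $\|f'-f\|_1\le c_1\eta$, or the chi-square divergence of $f'$ from $f$ is at most $2c_1^2/n$.

**(ii) A single spike.** Take $k^*\le k\le2^dk^*$ and $a=c_1k^{-\alpha+1/p}$. Let

$$f=f_0,\qquad f'=f_0+a\varphi_1 .$$

Here $a\le1/2$ because $\alpha>1/p$. We have $\|f'-f\|_1\le a/k\le c_1\eta$. The gap is of order $k^{2\beta-2\alpha-1+2/p}\asymp\eta^\gamma$.

**(iii) Random signs.** Take $m^*\le k\le2^dm^*$ and $a=c_1k^{-\alpha}$. Let $f=f_0$, and mix the alternatives $f_z$ uniformly over $z\in\{-1,1\}^k$. The gap is of order $(m^*)^{2\beta-2\alpha}$ for every $z$. The four entries in the definition of $m^*$ correspond to the four bounds in Lemma 3, so one of those bounds is at most $Cc_1$.

By (15), all these densities lie in $\mathcal F$ when $c_1$ is small. By (14), the chi-square bound in (i) and Lemma 3, we may also choose $c_1$ so that, in each construction, the means of $F$ under the null and under the alternative differ by at most $1/2$.

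## 5.3 Proofs of Theorems 1 and 2

**Proof of Theorem 1 a):** In each construction, let $E$ be the half-line above the midpoint of the two values of $\theta_r$. The two error probabilities sum to at least $1/2$. So, for some density in $\mathcal F$, the estimator misses $\theta_r$ by at least half the gap with probability at least $1/4$. The lower bound follows from (8).

For the upper bound we evaluate (11) under (5). Take $C_1\ge2C_A$ with $c_0C_1>2s\log2$. Then

$$\sum_{j\le J}m_j^{2\beta-2\alpha}e^{-c_0\lambda_j}\le Cm^{2\beta-2\alpha}.$$

Since $m\le m^*$,

$$\frac{m^{2\beta+1/2}}n+\eta\sum_{j\le J}m_j^{2\beta}(b_j-t_j)\le Cm^{2\beta}\Big(\frac{\sqrt m}n+\frac{\sqrt m}{n^{3/2}\varepsilon}+\frac m{n^2\varepsilon}\Big)\le Cm^{2\beta-2\alpha}.$$

By the choice of $t_j$, $e_j\le C\eta t_j$. It remains to bound $\sum_j\eta\,m_j^{2\beta}t_j$.

As a function of $m_j$, the summand is a power on each of the intervals $[1,k^*]$ and $[k^*,\eta^{-1/\alpha}]$. The two exponents are

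$$2\beta-\alpha+1/p\qquad\text{and}\qquad2\beta-\alpha/(1-1/p).$$

Its values at the three endpoints are $C_2$ times $\eta$, $\eta^\gamma$ and $\eta^{2-2\beta/\alpha}$. For non-critical $s$ both exponents are non-zero, so the sums are geometric and total $O(\eta^\kappa)$. For critical $s$ we multiply the largest term by the number of terms, which is $O(1+\log(n\varepsilon))$.

We conclude that, for non-critical $s$,

$$R_n\le C\big\{(m^*)^{2\beta-2\alpha}+\eta^\kappa\big\}.\tag{16}$$

For critical $s$, the last term carries the extra logarithm.

Finally, consider $n^{-1/2}\sum_{j\le J}m_j^{2\beta-\alpha}$.

- If $\alpha>2\beta$, it is $O(n^{-1/2})$.
- If $\alpha<2\beta$, it is $O(m^{2\beta-2\alpha})$, because $m^\alpha\le\sqrt n$.
- If $\alpha=2\beta$, it is $O(n^{-1/2}\log n)$. This is dominated by the second term of (4), which then equals $n^{-2\alpha/(4\alpha+1)}$. □

**Proof of Theorem 1 b):** Here $\kappa=\min(1,\gamma)$, and $\kappa>1/2$ because $3\alpha-4\beta+1-3/p>0$. Condition (6) is equivalent to $\eta^\kappa=o(n^{-1/2})$.

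*Sufficiency.* Condition (6) implies $\varepsilon\sqrt n\to\infty$. Since $s>2r+d/4$, every term of (4) but the first is then $o(n^{-1/2})$. By (16), so is $R_n$. Also $k^*\to\infty$, so for each fixed $j$ we eventually have $t_j=C_2m_j^{-\alpha+1/p}$. Lemma 2 applies.

*Necessity.* Suppose that $T_n$ is private and efficient, but that $\eta^\kappa\ge cn^{-1/2}$ along a subsequence. Along it, $\varepsilon\to0$ because $\kappa>1/2$.

Put $\eta'=\min(\eta,n^{-1/(2\kappa)})$. If $\kappa=1$, use construction (i) with $f'=f+c_1\eta'\varphi_1$. If $\kappa<1$, use construction (ii) with $\eta'$ in place of $\eta$. In both cases $f$ is a fixed smooth density and $\|f'-f\|_1\le c_1\eta'$. Along a further subsequence,

$$\sqrt n\,\{\theta_r(f')-\theta_r(f)\}\to\tau>0 .$$

Since $\mathcal F$ is relatively compact in $H^{2r}$ and $\|f'-f\|_1\to0$, we have $\psi_{f'}\to\psi_f$ in $L_2([0,1]^d)$.

The variance of $\psi_f(X_1)$ is positive. Otherwise $(-\Delta)^rf$ would equal $\theta_r(f)>0$ on $\{f>0\}$, although it is continuous and vanishes at the boundary of the support.

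Let $(X_i,X_i')$ be independent maximal couplings of $f$ and $f'$, and put $U_n=n^{-1/2}\sum_i\psi_f(X_i)$. Since $\psi_f$ is bounded, $\mathrm E\{\psi_{f'}(X_1')-\psi_f(X_1)\}^2\to0$. Efficiency therefore gives

$$\sqrt n\{T_n(X)-\theta_r(f)\}=U_n+o_p(1),\qquad \sqrt n\{T_n(X')-\theta_r(f)\}=U_n+\tau+o_p(1).$$

Put $F(x)=\mathrm P(T_n(x)>\theta_r(f))$. The event $\{-2\tau/3<U_n<-\tau/3\}$ has a positive limiting probability. On this event, $F(X)\to0$ and $F(X')\to1$ in probability.

On the other hand, (13) gives $|F(X')-F(X)|\le3\varepsilon H$, where $H$ is the number of indices with $X_i\ne X_i'$. The variable $\varepsilon H$ has mean at most $c_1/2$ and variance at most $c_1\varepsilon/2\to0$. For $c_1\le1/6$, we thus have $3\varepsilon H\le1/2$ with probability tending to one. This is a contradiction. □

**Proof of Theorem 2:** Since $\alpha-1/p>2\beta$ and $\varepsilon\sqrt n\to\infty$, we have $t_j\ge C_2m_j^{-\alpha+1/p}$ for all $j$ once $n$ is large. So every $e_j$ vanishes.

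Next, $m^{2\beta-2\alpha}=o(n^{-1/2})$ because $\alpha>2\beta+1/4$. The terms containing $e^{-c_0\lambda_j}$ are smaller than any power of $n$.

For large $n$, $m\le n$ and $m^{2\beta+1/2}\le\sqrt n(\log n)^{-3}$. Hence $m^{2\beta+1/2}/n=o(n^{-1/2})$, and

$$\eta\sum_{j\le J}m_j^{2\beta}b_j\le C\eta\big\{(\varepsilon\sqrt n)^{1/2}+(\log n)^{-1}\big\}=o(n^{-1/2}).$$

Thus $R_n=o(n^{-1/2})$, and Lemma 2 applies. □

## 5.4 Proof of Theorem 3

We need a version of the expansion of Hall et al. (1991) that is uniform over $\mathcal F$ and valid for $s>9/4$.

From $f(x)=\int_0^x(x-y)f''(y)dy$ and $\|f\|_\infty\ge1$, we get $\theta_2\ge3$. Moreover $\theta_2$ is bounded over $\mathcal F$, and so is $\theta_3$ when $s>3$.

**Lemma 4.** *For large $n$ the MISE has a minimiser for every $f\in\mathcal F$. Uniformly over $\mathcal F$ and over all minimisers,*

$$\frac{h_0}{H_n(\theta_2,\theta_3)}-1=o\big(n^{-1/2}+n^{-4(s-2)/(4s+1)}\big).$$

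**Proof:** Since $s>9/4$, we can choose $\zeta\le3$ with

$$5\min\Big\{\frac12,\ \frac{4(s-2)}{4s+1}\Big\}<\zeta<2(s-2),$$

and with $\zeta\ge2$ if $s>3$. Let $\phi$ and $\hat K$ be the characteristic functions of $f$ and $K$. Then $\int|t|^{4+\zeta}|\phi(t)|^2dt\le C$. With $\Gamma=(1-\hat K)^2$,

$$\mathrm{MISE}(h)=\frac{R(K)}{nh}+\frac1{2\pi}\int|\phi(t)|^2\Big\{\Gamma(ht)-\frac{\hat K(ht)^2}n\Big\}dt .$$

At $h=n^{-1/5}$ this is $O(n^{-4/5})$. We have $|\phi(t)|\ge1/2$ for $|t|\le1$, and $\Gamma(u)\ge c\min(1,u^4)$. Hence

$$\mathrm{MISE}(h)\ge\frac{R(K)}{nh}+c\min(1,h^4)-\frac Cn .$$

A minimiser therefore exists for large $n$, and every minimiser is of order $n^{-1/5}$.

The derivative $\Gamma'$ is bounded, and $\Gamma'(u)=\mu_2^2u^3-\frac14\mu_2\mu_4u^5+O(u^6)$ near zero. So for all $u$,

$$\big|\Gamma'(u)-\mu_2^2u^3+\tfrac14\mu_2\mu_4u^5\,1_{\{s>3\}}\big|\le C|u|^{3+\zeta}.$$

Also $|(\hat K^2)'(u)|\le2\mu_2|u|$. Setting the derivative of the MISE to zero and dividing by $h_0^3$ gives

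$$\frac{R(K)}{nh_0^5}=\mu_2^2\theta_2-\tfrac14\mu_2\mu_4\theta_3h_0^2+O(n^{-\zeta/5}).$$

Solving for $h_0$ yields $h_0=H_n(\theta_2,\theta_3)\{1+O(n^{-\zeta/5})\}$. □

*Upper bounds and sufficiency.* For $x\ge1$ and $y\ge0$,

$$\Big|\frac{H_n(x,y)}{H_n(\theta_2,\theta_3)}-1\Big|\le C\big(|x-\theta_2|+n^{-2/5}|y-\theta_3|\big).$$

Suppose that $s>3$. With a common tuning, the right side of (11) for $r=3$ is at most $Cm^2$ times its value for $r=2$. Under (5), $m\le n^{2/(4s+1)}$. Under (7), $m\le n^{1/9}$. In both cases $m^2n^{-2/5}\to0$, so the error of $\hat\theta_3$ is negligible.

The upper bound in a) now follows from Theorem 1 a) and Lemma 4. In the situations of b) and c), $\hat\theta_2$ is efficient by Theorem 1 b) and Theorem 2; doubling the noise does not affect their proofs. Since $\theta_2\ge3$, the truncation at one is asymptotically inactive. Taylor's formula and Lemma 4 give

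$$\frac{\hat h}{h_0}-1=-\frac{\hat\theta_2-\theta_2}{5\theta_2}+o_p(n^{-1/2})$$

uniformly over $\mathcal F$. This proves c) and the sufficiency in b).

*Lower bound.* Select the construction that corresponds to the largest term of (8), with $r=2$. Its gap is of order $\rho_n$.

Its number of cells satisfies $k\le2m^*$. This is clear for (i) and (iii). For (ii), the inequality $\eta^\gamma\ge(m^*)^{4-2s}$ implies $k^*\le m^*$, because $1-2/p\ge0$. Hence $k^2n^{-2/5}\to0$.

When $s>3$, (15) shows that the gap in $\theta_3$ is a constant times $k^2$ times the gap in $\theta_2$. On the relevant bounded range,

$$-\frac8{5x}\le\partial_x\log H_n\le-\frac1{5x},\qquad 0\le\partial_y\log H_n\le Cn^{-2/5}.$$

Lemma 4 therefore gives, for large $n$ and every alternative $f'$,

$$\log h_0(f)-\log h_0(f')\asymp\theta_2(f')-\theta_2(f)\asymp\rho_n .\tag{17}$$

Compare $\tilde h$ with the threshold $h_0(f)(1-c\rho_n)$, for a small $c$. The testing argument in the proof of Theorem 1 a) gives the lower bound in a).

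*Necessity in b).* Use the pairs $f,f'$ from the proof of Theorem 1 b). Their gap is of order $n^{-1/2}$, and their number of cells is $O(n^{1/(4(s-2))})=o(n^{1/5})$. The remainder in Lemma 4 is $o(n^{-1/2})$. So the first relation in (17) holds, with both sides of order $n^{-1/2}$.

The coupling argument of that proof now applies to the private statistic $-\log\tilde h$, with target $-\log h_0$ and influence function $\psi_f/(5\theta_2)$. It shows that no private selector is efficient when (6) fails. □
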